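# The theorem of Crouzeix and Ferland up to the boundary of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract** Ivanov proved that a problem whose data are quasiconvex on an open convex set is (second-order) Kuhn-Tucker pseudoconvex exactly when all its (second-order) Kuhn-Tucker points are global minimizers. We study problems with a convex feasible set whose objective function is quasiconvex on that set only. If the set has interior points, then the first-order equivalence persists whenever the gradient of the objective function has modulus of continuity $o(1/|\log r|)$. It can fail for the modulus $1/|\log r|$, and we determine all concave moduli for which it holds. The second-order equivalence fails even for polynomials, and we find its replacement in every order. For $C^\infty$ data and a feasible set with interior points, if all Kuhn-Tucker points of order $k$ are global minimizers, then the problem is Kuhn-Tucker pseudoconvex of an order $N(k)$ which depends only on $k$. The best such order satisfies $N(2)=3$ and lies between two constant multiples of $e^{4\sqrt k}$.

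**Keywords** Generalized convexity · Quasiconvex programming · KT pseudoconvex problems · Higher-order optimality conditions · Newton polygon

**Mathematics Subject Classification** 90C26 · 26B25 · 90C46

## 1 Introduction

By a theorem of Crouzeix and Ferland [3, Lemma 2.1], a differentiable quasiconvex function on an open convex set is pseudoconvex exactly when it has no stationary points other than global minimizers. Ivanov [7] carried this theorem over to the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in X,\ \ g_i(x)\le 0,\ \ i=1,\dots,m, \tag{P}$$

where $X\subseteq\mathbf R^n$ is open. He assumed that $X$ is convex and that $f$ and all $g_i$ are quasiconvex on $X$. Then (P) is Kuhn-Tucker (KT) pseudoconvex if and only if its KT points are global minimizers, and the same is true in the second order [7, Theorems 2.1 and 3.2].

These hypotheses restrict the data at infeasible points. They exclude, for instance, the minimization of $-x_1x_2$ over $[0,1]^2$. We assume instead that the feasible set $S$ is convex and that $f$ is quasiconvex on $S$. The relaxation concerning the constraints is easy; compare Lasserre [11]. The relaxation concerning $f$ is not, because the usual proof moves a feasible point in an arbitrary direction and may leave $S$.

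In the first order the answer depends on the modulus of continuity $\omega$ of $\nabla f$. For a concave modulus $\omega$, we prove that the equivalence holds for all such problems with $\operatorname{int}S\neq\emptyset$ if and only if

$$\limsup_{r\to+0}\ \frac{\log(1/\omega(r))}{\int_r^1\omega(t)\,t^{-1}dt}=+\infty \tag{1.1}$$

(Theorems 2.1 and 2.2).

In the second order no amount of smoothness saves the equivalence, but the loss of order is bounded. Let the data be of class $C^\infty$ and let $\operatorname{int}S\ne\emptyset$. We prove that all KT points of order $k$ are global minimizers if and only if (P) is KT pseudoconvex of order $k$ towards interior points and of order $N(k)$ towards boundary points. The number $N(k)$ does not depend on the problem or on the dimension, and its best value satisfies

$$N(1)=1,\qquad N(2)=3,\qquad c\,e^{4\sqrt k}\le N(k)\le C\,e^{4\sqrt k}$$

with absolute constants $c,C>0$ (Theorems 3.1 and 3.2).

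We impose the additional assumptions only at points near which $f$ fails to be quasiconvex. Therefore our theorems contain the non-strict cases of [7, Theorems 2.1 and 3.2]. We do not treat the locally Lipschitz and Fritz John variants from [7].

The closest earlier results on boundary points are those of Arrow and Enthoven [1], for the non-negative orthant, and of Ferland [4], for convex sets with interior points. They concern twice differentiable quasiconvex functions with a non-zero gradient, and the equality $N(1)=1$ is in essence theirs. Condition (1.1) replaces twice differentiability by the optimal condition on the modulus. The theorem of Crouzeix and Ferland was extended to Dini derivatives by Komlósi [10], to subdifferentials by Aussel [2], and to higher orders, for functions on radially open sets, by Ginchev and Ivanov [5]. Vector functions and vector problems are treated in [8,9]. We know of no earlier bound for the loss of order at the boundary when $k\ge2$.

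Throughout, $X$ is open, $f$ and $g_i$ are Fréchet differentiable on $X$, and $I(x):=\{i\mid g_i(x)=0\}$. We write $ab$ for the scalar product and $[x,y]$, $(x,y]$ for segments. The letters $c$ and $C$ stand for positive constants which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

Section 2 contains the first-order results, and Sect. 3 those of higher order.

## 2 First-order extensions

### 2.1 KT pseudoconvex problems with a convex feasible set

A function $f$ is *quasiconvex* on a convex set if $f\le\max(f(x),f(y))$ on every segment $[x,y]$ of this set. It is *quasiconcave* if $-f$ is quasiconvex. For a quasiconvex $f$, the inequality $f(y)\le f(x)$ implies $\nabla f(x)(y-x)\le0$. If $f(y)<f(x)$, then the points of $[x,y]$ where $f<f(x)$ form a relatively open subsegment. Hence there is $x'\in[x,y)$ such that

$$f=f(x)\ \text{ on }[x,x'],\qquad f<f(x)\ \text{ on }(x',y]. \tag{2.1}$$

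**Definition 2.1** ([7]) A point $x\in S$ is a *KT point* if $\nabla f(x)+\sum_{i\in I(x)}\mu_i\nabla g_i(x)=0$ for some $\mu_i\ge0$. The problem (P) is *KT pseudoconvex* if $x,y\in S$ and $f(y)<f(x)$ imply

$$\nabla f(x)(y-x)<0,\qquad \nabla g_i(x)(y-x)\le0,\quad i\in I(x).$$

**Definition 2.2** A *modulus* is a continuous non-decreasing concave function $\omega$ on $[0,\infty)$ which vanishes at $0$ and nowhere else. It is *admissible* if (1.1) holds.

For every modulus the ratio $\omega(r)/r$ is non-increasing, and $\omega$ is subadditive. Put $W(r):=\int_r^1\omega(t)t^{-1}dt$. The modulus fails to be admissible exactly when

$$\omega(r)\ge c\,e^{-AW(r)}\quad\text{for some } c,A>0\text{ and all small } r>0. \tag{2.2}$$

Since $W(r)\ge W(1/2)>0$ for small $r$, we can take $c=1$ after enlarging $A$.

If $\omega(r)=o(1/|\log r|)$, then $W(r)=o(\log|\log r|)$, so $\omega$ is admissible. This includes all Hölder moduli. A modulus equal to $1/|\log r|$ near $0$ is not admissible.

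The next lemma isolates the classical argument, in the form used in [7, Lemma 3.3].

**Lemma 2.1** *Let $f$ be quasiconvex on a convex set $V\subseteq X$. Let $x\in V$, $y\in\operatorname{int}V$ and $f(y)<f(x)$. Suppose that $f(x+t(y-x))=f(x)+o(t^k)$ as $t\to+0$. Then*

$$\liminf_{t\to+0}\ t^{-k}\big(f(x+td)-f(x)\big)\ge0 \tag{2.3}$$

*for every $d$ such that $x+td\in V$ for small $t>0$.*

*Proof* Choose $\delta>0$ such that $p:=y-\delta d\in V$ and $f(p)<f(x)$. For small $t>0$ we have $f(p)<f(x+td)$. The point $x+\frac{t}{\delta+t}(y-x)$ lies on $[x+td,p]$. Therefore

$$f(x+td)\ge f\Big(x+\frac t{\delta+t}(y-x)\Big)=f(x)+o(t^k).\qquad\square$$

The following lemma takes its place at the boundary.

**Lemma 2.2** *Let $S$ be convex, $f$ quasiconvex on $S$, and $x\in S$. Suppose that*

$$\|\nabla f(\xi)-\nabla f(x)\|\le\omega(\|\xi-x\|)\quad\text{for all }\xi\in S\text{ near }x, \tag{2.4}$$

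*where $\omega$ is admissible. If $y,z\in S$, $f<f(x)$ on $(x,y]$, and $\nabla f(x)(z-x)<0$, then $\nabla f(x)(y-x)<0$.*

*Proof* The function

$$u(s,t):=f(x)-f\big(x+s(y-x)+t(z-x)\big)$$

is quasiconcave on the triangle $s,t\ge0$, $s+t\le1$, and $p:=u_t(0,0)>0$. If the claim fails, then $u_s(0,0)=0$. By (2.4) there is $K$ such that $|u_s|+|u_t-p|\le K\omega(r)$ on $[0,r]^2$ for small $r$. So $\varphi(s):=u(s,0)$ satisfies $0<\varphi(s)\le Ks\,\omega(s)$ for small $s>0$.

Put $T:=\varphi(s)/(p-K\omega(s))$. For small $s$ we have $0<T\le s$, and the mean value theorem gives $u(0,T)\ge u(s,0)$. By quasiconcavity, the derivative of $u$ at $(s,0)$ in the direction $(-s,T)$ is non-negative. With $A:=4K/p$ we obtain

$$s\varphi'(s)\le(p+K\omega(s))\,T\le(1+A\omega(s))\,\varphi(s)$$

on some interval $(0,s_0]$. Thus $\log(\varphi(s)/s)+AW(s)$ is non-increasing there, and

$$K\omega(s)\ge\varphi(s)/s\ge c\,e^{-AW(s)}.$$

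This is (2.2), contrary to admissibility. $\square$

We consider two conditions at a point $x\in S$.

**(H1)** The function $f$ is quasiconvex on some open ball centred at $x$.

**(H2)** Inequality (2.4) holds with an admissible modulus. In addition, either $\operatorname{int}S\ne\emptyset$ or the Guignard constraint qualification [6] holds at $x$.

For convex $S$ this qualification says that every $d$ with $\nabla g_i(x)d\le0$, $i\in I(x)$, belongs to the closed cone generated by $S-x$. If $f$ is quasiconvex on $S$, then all interior points of $S$ satisfy (H1).

**Theorem 2.1** *Let $S$ be convex, and let every feasible boundary point of $S$ satisfy* (H1) *or* (H2). *Then* (P) *is KT pseudoconvex if and only if $f$ is quasiconvex on $S$ and every KT point is a global minimizer.*

*Proof* Let (P) be KT pseudoconvex. If $x$ were a KT point and $f(y)<f(x)$ with $y\in S$, then multiplying the KT equation by $y-x$ would give $0<0$. Further, suppose that the maximum of $f$ on $[x,y]\subseteq S$ exceeds both $f(x)$ and $f(y)$. It is attained at an inner point $z$ of the segment. There $\nabla f(z)(y-z)=0$ although $f(y)<f(z)$, which is impossible. So $f$ is quasiconvex on $S$.

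Conversely, let $x,y\in S$ and $f(y)<f(x)$. Since $[x,y]\subseteq S$, we have $\nabla g_i(x)(y-x)\le0$ for $i\in I(x)$. It remains to exclude the equality $\nabla f(x)(y-x)=0$. If it holds, then the point $x'$ from (2.1) also satisfies $\nabla f(x')(y-x')=0$. Replacing $x$ by $x'$, we may assume that $f<f(x)$ on $(x,y]$. The point $x$ is not a global minimizer, so it is not a KT point.

Let $x$ satisfy (H1). Move $y$ along the segment into the ball. Lemma 2.1 with $k=1$ gives $\nabla f(x)=0$, a contradiction.

Let $x$ satisfy (H2). The set $U:=\{z\in S\mid f(z)<f(x)\}$ is non-empty and relatively open in $S$, so it has the same affine hull as $S$. Suppose that $\nabla f(x)(z-x)=0$ on $U$, and hence on $S$. If $\operatorname{int}S\neq\emptyset$, then $\nabla f(x)=0$. If the constraint qualification holds, then $x$ is a KT point by the Farkas lemma. Both are impossible. Therefore $\nabla f(x)(z-x)<0$ for some $z\in U$, and Lemma 2.2 gives a contradiction. $\square$

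Under the hypotheses of [7, Theorem 2.1], the set $S$ is convex and (H1) holds everywhere.

### 2.2 Sharpness of the condition on the modulus

**Theorem 2.2** *Let $\omega$ be a modulus which is not admissible. Then there is a problem* (P) *in $\mathbf R^2$, with three affine constraints defining a triangle $S$, such that:*

(a) *$f\in C^1(\mathbf R^2)$ and $\|\nabla f(x)-\nabla f(\xi)\|\le\omega(\|x-\xi\|)$ for all $x,\xi\in S$;*

(b) *$f$ is quasiconvex on $S$, $\nabla f\ne0$ on $S$, and every KT point is a global minimizer;*

(c) (P) *is not KT pseudoconvex.*

*Proof* By (2.2) there are $A>0$ and $\rho\in(0,1)$ such that

$$\varepsilon(r):=e^{-AW(r)}\le\omega(r),\qquad A\omega(r)\le\tfrac12\qquad(0<r\le\rho).$$

Put $\varepsilon(0):=0$ and $\sigma(r):=r/\varepsilon(r)$. We have $\varepsilon\le1$, $r\varepsilon'=A\omega\varepsilon$ and $r\sigma'/\sigma\ge1/2$. Hence $\sigma$ is increasing and $\sigma(+0)=0$. Let

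$$S:=\{(s,t)\mid s\ge0,\ t\ge0,\ s/\sigma(\rho)+t/\rho\le1\}.$$

For $(s,t)\in S\setminus\{0\}$, let $u=u(s,t)\in(0,\rho]$ be the unique solution of $s/\sigma(u)+t/u=1$, that is, of $u=t+s\varepsilon(u)$. Put $u(0,0):=0$.

For $0<r\le\rho$, the set $\{u\ge r\}$ is the intersection of $S$ with the half-plane $s/\sigma(r)+t/r\ge1$. Thus $u$ is quasiconcave, and it is continuous at the origin. Away from the origin the implicit function theorem gives

$$\nabla u=\frac{(\varepsilon(u),1)}{1-\eta},\qquad \eta:=s\varepsilon'(u)=\Big(1-\frac tu\Big)A\omega(u)\in[0,\tfrac12].$$

In particular, $u$ is Lipschitz with constant $3$. Put $\eta:=0$ at the origin.

Take two points of $S$ at distance $h$. Denote their data by $t_1,u_1,\eta_1$ and $t_2,u_2,\eta_2$, where $u_1\le u_2\le u_1+3h$. If $u_1\le h$, then $\varepsilon(u_1)$, $\varepsilon(u_2)$, $\eta_1$ and $\eta_2$ are all at most $C\omega(h)$. Let $u_1>h$. For $h\le r\le\rho$ we have $\varepsilon'(r)\le A\omega(h)/h$, so

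$$|\varepsilon(u_1)-\varepsilon(u_2)|\le3A\omega(h).$$

Also $|t_1/u_1-t_2/u_2|\le4h/u_1$, whence

$$|\eta_1-\eta_2|\le4Ah\,\omega(u_1)/u_1+A\omega(3h)\le7A\omega(h).$$

Therefore $\nabla u$, extended by $\nabla u(0,0)=(0,1)$, has modulus of continuity $C_0\omega$ on $S$ for some $C_0>0$.

By Whitney's extension theorem [12], a continuous function on a compact convex body whose gradient extends continuously from the interior is the restriction of a $C^1$ function on the whole space. Let $f$ be such an extension of $-u/C_0$. This gives (a).

We have $f_t<0$ on $S$, and the direction $(0,1)$ is feasible except on the side where $u=\rho$. So all KT points lie on that side, which consists of global minimizers. This gives (b). Finally, $y=(\sigma(\rho),0)$ satisfies $f(y)<f(0)$ and $\nabla f(0)y=0$, which gives (c). $\square$

## 3 Higher-order extensions

### 3.1 KT pseudoconvex problems of order $k$

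Suppose that a function $h$ has an expansion

$$h(x+td)=h(x)+\sum_{l=1}^k h^{(l)}(x;d)\frac{t^l}{l!}+o(t^k),\qquad t\to+0,$$

with real coefficients. Then we put $D_kh(x;d):=(h^{(1)}(x;d),\dots,h^{(k)}(x;d))$. We order such vectors lexicographically: $v\prec0$ means that $v\neq 0$ and its first non-zero component is negative, and $v\preceq0$ allows also $v=0$.

A direction $d$ is *critical* at $x\in S$ if $\nabla f(x)d\le0$ and $\nabla g_i(x)d\le0$ for $i\in I(x)$. We call (P) *$k$ times directionally differentiable* if $D_kf(x;d)$ and $D_kg_i(x;d)$, $i\in I(x)$, exist for all $x\in S$ and all critical $d$.

**Definition 3.1** A point $x\in S$ is a *KT point of order $k$* if the following holds. For every critical direction $d$ with $D_{k-1}f(x;d)\preceq0$ and $D_{k-1}g_i(x;d)\preceq0$, $i\in I(x)$, there are $\mu_i\ge0$ such that $L:=f+\sum_{i\in I(x)}\mu_ig_i$ satisfies

$$\nabla L(x)=0,\qquad D_kL(x;d)\succeq0.$$

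The conditions on $D_{k-1}$ are void for $k=1$.

Taking $d=0$, we see that such a point is a KT point.

**Definition 3.2** The problem (P) is *KT pseudoconvex of order $k$ at $x\in S$ towards $y\in S$* if

$$D_kf(x;y-x)\prec0,\qquad D_kg_i(x;y-x)\preceq0,\quad i\in I(x). \tag{3.1}$$

It is *KT pseudoconvex of order $k$* if (3.1) holds for all $x,y\in S$ with $f(y)<f(x)$.

For $k=1,2$ these are the KT points and the KT pseudoconvex problems of [7]. The corresponding notions for a single function are due to Ginchev and Ivanov [5].

**Lemma 3.1** *Let* (P) *be $k$ times directionally differentiable and let $x\in S$.*

(a) *If* (3.1) *holds for some $y$, then $x$ is not a KT point of order $k$.*

(b) *If* (2.3) *holds for all $d\in\mathbf R^n$, then $x$ is a KT point of order $k$.*

*Proof* In (a), the direction $d=y-x$ meets the conditions of Definition 3.1, but $D_kL(x;d)\prec0$ for all non-negative multipliers. In (b), we have $\nabla f(x)=0$ and $D_kf(x;d)\succeq0$ for all critical $d$, so the multipliers can be taken to be zero. $\square$

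We shall reduce the main theorem to a statement in two variables. Call $u$ a *corner function* if it is of class $C^\infty$ near the origin of $\mathbf R^2$ and, for some $\rho>0$:

- $u$ is quasiconcave and non-decreasing in each variable on $[0,\rho]^2$;
- $u(0,0)=0$ and $u(s,0)>0$ for $0<s\le\rho$.

**Lemma 3.2** *If the Taylor series of a corner function $u$ at the origin is not zero, then $u(\cdot,0)$ has a zero of finite order at $0$.*

*Proof* Put $\varphi_i(s):=\partial_t^iu(s,0)/i!$. Let $j$ be the least index such that $\varphi_j$ has a non-zero Taylor series. Then $|\varphi_j(s)|\asymp s^a$ for small $s>0$, with some $a\ge0$. Suppose that $j\ge1$, and put

$$b(s):=\max_{i<j}\big(|\varphi_i(s)|\,s^{-a}\big)^{1/(j-i)}.$$

Then $b(s)>0$ because $\varphi_0(s)>0$, and $b(s)=O(s^l)$ for every $l$.

Let $s$ be small and $0<t\le s^{a+1}$. By monotonicity, $u(s,t)=\max_{0\le\theta\le1}|u(s,\theta t)|$. Apply Taylor's formula in the second variable. Its remainder $O(t^{j+1})=O(s\cdot s^at^j)$ is negligible, and all norms on the polynomials in $\theta$ of degree at most $j$ are equivalent. Hence $u(s,t)\asymp\max_{i\le j}|\varphi_i(s)|t^i$. In particular, there are $c_1,c_2>0$ such that

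$$u(s,t)\ge c_1s^at^j\max\big(1,\,b(s)/t\big),\qquad u(s,b(s))\le c_2s^ab(s)^j. \tag{3.2}$$

Fix $K>2$ with $c_12^{-a}K^j>c_2$, and put $\lambda:=1+1/(4(K-1))$. Write $b=b(s)$. The point $(s,b)$ lies on the segment from $(s/2,Kb)$ to $(\lambda s,b/2)$. For small $s$, all three points are in the range where (3.2) applies.

By the choice of $K$ we have $u(s/2,Kb)>u(s,b)$. Quasiconcavity then forces $u(\lambda s,b/2)\le u(s,b)$. By (3.2), it follows that $b(\lambda s)\le Cb(s)$ for all small $s$. Iteration gives $b(\lambda^{-i}s_0)\ge C^{-i}b(s_0)$ for a fixed small $s_0$ and all $i$. This contradicts the fact that $b(s)=O(s^l)$ for every $l$. $\square$

The size of the order is governed by the next lemma on polynomials.

**Lemma 3.3** *Let $q$ be a real polynomial, positive on $[0,\infty)$, and let $J$ be an integer with $1\le\deg q\le J$. Put $\tau(v):=e^vq'(e^v)/q(e^v)$. Suppose that for some $\gamma_0>0$ we have, on the whole real line,*

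$$-\gamma_0<\tau\le J,\qquad \tau'\le\frac{(J-\tau)(\gamma_0+\tau)^2}{(\gamma_0+J)^2}. \tag{3.3}$$

*Then, with an absolute constant $C_1>0$,*

$$\log\Big(1+\frac1{\gamma_0}\Big)\le\Theta(J):=\frac2{\sqrt J}-\frac1J+\frac{C_1}{J^{3/2}}.$$

*Proof* Rescaling $q$ and its argument only translates $\tau$. So we may assume that $q(0)=1$ and that the least modulus of a zero of $q$ is $1$. We have $\tau(v)=\sum_\zeta e^v/(e^v-\zeta)$, where $\zeta$ runs over the zeros with multiplicities. Hence

$$|\tau(v)|\le2Je^v\quad\text{if } e^v\le1/2. \tag{3.4}$$

Put $\gamma:=\gamma_0+\tau>0$. It follows from (3.3) that $\tau'\le\gamma^2/J$ and $\tau'\le\gamma_0+J$. The first of these inequalities shows that

$$1/\gamma(v)+v/J\quad\text{is non-decreasing.} \tag{3.5}$$

*Step 1: for fixed $J$, the number $\gamma_0$ is bounded away from zero.* Otherwise take a sequence of pairs $(q,\gamma_0)$ with $\gamma_0\to0$, and put $v_1:=\log(\gamma_0/(2J))$. By (3.4), $\gamma\le2\gamma_0$ on $(-\infty,v_1]$. By (3.5), $1/\gamma\ge1/(2\gamma_0)-|v_1|/J\to\infty$ on $[v_1,0]$. So $\tau\to0$ uniformly on $(-\infty,0]$.

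The polynomials $q(z)=\prod_\zeta(1-z/\zeta)$ have bounded coefficients. A subsequence converges to a polynomial which equals $1$ at the origin, has a zero on the unit circle, and has zero derivative on $(0,1]$. This is impossible.

Thus it suffices to consider large $J$. We may also assume that $\gamma_0<\sqrt J/2$, since $\log(1+2/\sqrt J)=2/\sqrt J-2/J+O(J^{-3/2})$. Put $R:=J^{1/4}$.

*Step 2: for large $J$, no zero satisfies both $\operatorname{Re}\zeta>0$ and $|\zeta|\le e^R$.* By (3.4), $\gamma\le\sqrt J/2+1$ for $v\le-\log(2J)$. By (3.5), for all $v\le2R$,

$$\frac1{\gamma(v)}\ge\frac1{\sqrt J/2+1}-\frac{2R+\log(2J)}{J}=\frac{2-o(1)}{\sqrt J}.$$

So $\tau'\le1/4+o(1)$ on $(-\infty,2R]$, while $\tau'\le2J$ everywhere. The probability density $\Phi(v):=1/(2\pi\cosh(v/2))$ therefore satisfies

$$(\Phi*\tau')(v)\le\tfrac14+o(1)+O(Je^{-R/2})=\tfrac14+o(1)\qquad(v\le R). \tag{3.6}$$

For a zero $\zeta$ write $-\zeta=\eta^2$, where $\eta=re^{i\psi}$ and $|\psi|<\pi/2$. The function $\log|\xi+i\eta|+\log|\xi+i\bar\eta|$ is harmonic near the closed upper half-plane and has logarithmic growth. For real $\xi$ it equals $\log|\xi^2-\zeta|$. Apply the Poisson formula at the point $ie^{v/2}$ and substitute $\xi=\pm e^{v'/2}$. We obtain

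$$\int_{\mathbf R}\Phi(v-v')\log|e^{v'}-\zeta|\,dv'=\log\big(e^v+2re^{v/2}\cos\psi+r^2\big).$$

The right-hand side is convex in $v$, being the logarithm of a sum of exponentials with positive coefficients. Its second derivative at $v=\log|\zeta|$ is $1/(4(1+\cos\psi))$. The sum of the second derivatives of these functions over all zeros is $\Phi*\tau'$.

If $\operatorname{Re}\zeta>0$, then $\zeta$ is not real and $\cos\psi<1/\sqrt2$. The zeros $\zeta$ and $\bar\zeta$ alone then give

$$(\Phi*\tau')(\log|\zeta|)\ge\frac1{2+\sqrt2}>\frac14.$$

For large $J$ and $|\zeta|\le e^R$, this contradicts (3.6).

*Step 3: the estimate.* Write $q=q_1q_2$, where $q_1(0)=1$ and $q_1$ collects the zeros with $|\zeta|\le e^R$. Split $\tau=\tau_1+\tau_2$ accordingly. For $v\le0$ we have $|\tau_2|+|\tau_2'|=O(Je^{-R})=O(J^{-2})$.

By Step 2 the zeros of $q_1$ lie in the closed left half-plane, so its coefficients are non-negative. In the sum $\tau_1(0)=\sum\operatorname{Re}\,(1-\zeta)^{-1}$ all terms are positive, and a zero of modulus $1$ contributes $1/2$. Since $\tau_1(-\infty)=0$, there is $v\le0$ with $\tau_1(v)=1/2$. At this point

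$$\tau_1'=\tau_1-\tau_1^2+e^{2v}q_1''(e^v)/q_1(e^v)\ge\tfrac14.$$

Now (3.3) gives

$$\frac14-O(J^{-2})\le\frac{J\big(\gamma_0+\frac12+O(J^{-2})\big)^2}{(\gamma_0+J)^2},$$

and hence

$$\gamma_0+\frac12\ge\frac{\sqrt J}2+\frac{\gamma_0}{2\sqrt J}-O(J^{-1}).$$

In particular, $\gamma_0\ge\sqrt J/2-O(1)$. Inserting this on the right, we get $\gamma_0+\frac12\ge\frac12\sqrt J+\frac14-O(J^{-1/2})$. Finally,

$$\log\Big(1+\frac1{\gamma_0}\Big)=\frac1{\gamma_0+1/2}+O(\gamma_0^{-3})\le\frac2{\sqrt J}-\frac1J+O(J^{-3/2}).\qquad\square$$

The following computation will be used twice. For $s,t>0$, let

$$\log P(s,t)=a\log s+J\log t+\sum_j h_j(w_j\log s-\log t)$$

with smooth functions $h_j$. At a given point put $\alpha:=sP_s/P$ and $\beta:=tP_t/P$. Along the line $\epsilon\mapsto(s(1+\beta\epsilon),\,t(1-\alpha\epsilon))$, the first derivative of $\log P$ at $\epsilon=0$ vanishes, and the second derivative equals

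$$\sum_j h_j''\cdot(\alpha+w_j\beta)^2-\alpha\beta(\alpha+\beta). \tag{3.7}$$

**Proposition 3.1** *Let the Taylor series of a corner function $u$ contain a non-zero term of degree at most $k$. Let $\nu$ be the order of the zero of $u(\cdot,0)$ at $0$. Then $\nu\le Ce^{4\sqrt k}$ with an absolute constant $C$. Moreover, $\nu=1$ if $k=1$, and $\nu\le3$ if $k=2$.*

*Proof* By Lemma 3.2, $\nu$ is finite. Let $E$ be the set of pairs $(a,j)$ such that $s^at^j$ occurs in the Taylor series. Consider the Newton polygon $\operatorname{conv}(E+\mathbf R^2_+)$. Among the points of $E$ with least degree $a+j$, take the one with least $j$. It is a vertex of degree at most $k$, which we call the initial vertex.

If the initial vertex is $(\nu,0)$, then $\nu\le k$ and we are done. Otherwise it is joined to $(\nu,0)$ by a chain of edges. Each of them goes from a vertex $(a,J)$ to a vertex $(a+wl,J-l)$, where $1\le l\le J$ and $w>1$.

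Fix an edge and put $M:=a+wJ$. By Taylor's formula, for $s,t>0$,

$$P(s,t):=\lim_{r\to+0}r^{-M}u(rs,r^wt)=s^at^Jq(s^w/t),$$

where $q$ is a polynomial of degree $l$ with $q(0)\ne0$. As a pointwise limit, $P$ is non-negative, quasiconcave and non-decreasing in each variable. If it vanished at a point of the open quadrant, then it would vanish on a rectangle, which is impossible. So $q>0$ on $[0,\infty)$.

Define $\tau$ as in Lemma 3.3, with $e^v=s^w/t$. Then

$$\alpha=a+w\tau\ge0,\qquad\beta=J-\tau\ge0,\qquad\alpha+w\beta=M.$$

A quasiconcave function has no strict local minimum at an inner point of a segment. Hence (3.7) is non-positive, that is,

$$M^2\tau'\le\alpha\beta(\alpha+\beta). \tag{3.8}$$

Put $\gamma_0:=(a+J)/(w-1)$. Then $0<\alpha+\beta=(w-1)(\gamma_0+\tau)$ and $M=(w-1)(\gamma_0+J)$. Since $\alpha\le\alpha+\beta$, inequality (3.8) implies (3.3).

Along the edge, the degree of the vertex is multiplied by $1+l/\gamma_0$. The function $\Theta$ is positive and decreasing on $[1,\infty)$. By Lemma 3.3,

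$$\log(1+l/\gamma_0)\le l\,\Theta(J)\le\sum_{i=J-l+1}^J\Theta(i).$$

Summing over the edges, we obtain

$$\log\nu\le\log k+\sum_{i=1}^k\Theta(i)\le4\sqrt k+O(1).$$

It remains to treat $k\le2$. No edge of the chain starts with $a=0$. Indeed, in that case $\alpha=w\tau\ge0$ and $M=wJ$. As $v\to-\infty$ we have $\tau\sim ce^{pv}$ and $\tau'\sim p\tau$ with an integer $p\ge1$. Dividing (3.8) by $\tau$ gives in the limit $pw^2J^2\le wJ^2$, contrary to $w>1$.

So for $k=1$ there are no edges, and $\nu=1$. For $k=2$ the only possible chain is a single edge from $(1,1)$ to $(\nu,0)$, with $\nu=M=1+w$. Here $q$ is linear, $\tau$ ranges over $(0,1)$, and $\tau'=\tau(1-\tau)$. Inequality (3.8) becomes

$$M^2\tau\le(1+w\tau)\big(2+(w-1)\tau\big).$$

Both sides are equal at $\tau=1$. Comparing their derivatives there, we get $M^2\ge(2w-1)M$. Hence $w\le2$ and $\nu\le3$. $\square$

In higher orders we replace (H2) by the following condition at $x\in S$.

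**(H3)** The set $S$ has interior points, and $f$ and all $g_i$ are of class $C^\infty$ near $x$.

**Theorem 3.1** *For every $k\ge1$ there is an integer $N\ge k$, depending only on $k$, with the following property. Let $S$ be convex, $f$ quasiconvex on $S$, and* (P) *$k$ times directionally differentiable. Let every feasible boundary point of $S$ satisfy* (H1) *or* (H3). *Then the following are equivalent:*

(a) *Every KT point of order $k$ is a global minimizer.*

(b) *For all $x,y\in S$ with $f(y)<f(x)$, the problem is KT pseudoconvex at $x$ towards $y$. The order is $k$ if $x$ satisfies* (H1) *or $y\in\operatorname{int}S$, and it is $N$ otherwise.*

*The least such integer $N(k)$ satisfies $N(1)=1$, $N(2)\le3$ and $N(k)\le Ce^{4\sqrt k}$ with an absolute constant $C$.*

*Proof* Let $N\ge k$ be an integer bound for $\nu$ given by Proposition 3.1.

Assume (b), and let $x\in S$ not be a global minimizer. Choose $y\in S$ with $f(y)<f(x)$. If $x$ does not satisfy (H1), then it satisfies (H3). In this case $\operatorname{int}S$ is dense in $S$, and we can choose $y\in\operatorname{int}S$. By Lemma 3.1(a), $x$ is not a KT point of order $k$.

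Assume (a), and let $x,y\in S$ with $f(y)<f(x)$. On $[x,y]$ we have $f\le f(x)$ and $g_i\le0$. So $y-x$ is critical, and the vectors $D_lf(x;y-x)$ and $D_lg_i(x;y-x)$, $i\in I(x)$, are $\preceq0$ whenever they exist. We have to show that $D_lf(x;y-x)\ne0$ for the order $l$ stated in (b). Suppose first that $f<f(x)$ on $(x,y]$. By (a), $x$ is not a KT point of order $k$.

*Case 1: $x$ satisfies* (H1). Move $y$ along the segment into the ball. If $D_kf(x;y-x)=0$, then Lemmas 2.1 and 3.1(b) show that $x$ is a KT point of order $k$, a contradiction.

*Case 2: $x$ satisfies* (H3). By Lemma 3.1(b), the Taylor series of $f-f(x)$ at $x$ has a non-zero homogeneous part of degree at most $k$. This polynomial cannot vanish on the non-empty open set $\{z\in\operatorname{int}S\mid f(z)<f(x)\}$. So this set contains a point $z$ with $D_kf(x;z-x)\prec0$.

If $y\in\operatorname{int}S$, then Lemma 2.1 with $V=S$ and $d=z-x$ gives $D_kf(x;y-x)\ne0$. For arbitrary $y$, put

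$$\Pi(s,t):=\frac{x+sy+tz}{1+s+t},\qquad u(s,t):=f(x)-f(\Pi(s,t)).$$

The map $\Pi$ sends each segment of $\mathbf R^2_+$ onto the segment between the images of its endpoints. Hence $u$ is quasiconcave on $\mathbf R^2_+$. For $s'>s$, the point $\Pi(s',t)$ lies on $[\Pi(s,t),y]$, so

$$u(s',t)\ge\min\big(u(s,t),\,f(x)-f(y)\big).$$

Thus $u$ is non-decreasing in $s$ on a small square $[0,\rho]^2$. The same argument with $z$ applies to $t$. Therefore $u$ is a corner function.

Since $\Pi(0,t)=x+\frac t{1+t}(z-x)$, the function $u(0,\cdot)$ has a zero of order at most $k$. Since $\Pi(s,0)=x+\frac s{1+s}(y-x)$, Proposition 3.1 gives $D_Nf(x;y-x)\ne0$.

It remains to show that the point $x'$ from (2.1) always equals $x$. Suppose that $x'\ne x$. If $x'$ satisfies (H3), then Case 2 applies to $x'$ and $y$. But the restriction of $f$ to the line is smooth near $x'$ and constant on $[x,x']$, so all its derivatives at $x'$ vanish, a contradiction.

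If $x'$ satisfies (H1), take $x''\in[x,x')$ and $y'\in(x',y]$ in the corresponding ball. The function $f$ is constant on $[x'',x']$. By Lemmas 2.1 and 3.1(b), $x''$ is a KT point of order $k$. Since $f(y')<f(x'')$, this contradicts (a). $\square$

If the data are quasiconvex on an open convex set $X$, then (H1) holds everywhere. For $k=2$ we then recover the non-strict case of [7, Theorem 3.2]. When the order is not prescribed, the equivalence regains its original form.

**Corollary 3.1** *Let $f,g_i\in C^\infty(X)$, let $S$ be convex with interior points, and let $f$ be quasiconvex on $S$. Then the following are equivalent:*

(a) *Every point which is a KT point of all orders is a global minimizer.*

(b) *For all $x,y\in S$ with $f(y)<f(x)$, the relations* (3.1) *hold for some $k$.*

*Proof* By Lemma 3.1(a), (b) implies (a). Assume (a), and take $x'$ from (2.1). It is not a global minimizer, so for some $k$ it is not a KT point of order $k$. This is all that Case 2 above requires. Hence some derivative of $f$ at $x'$ in the direction $y-x'$ is non-zero. As before, this forces $x'=x$, and (b) follows. $\square$

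### 3.2 Sharpness of the order

**Example 3.1** Minimize $f(s,t)=-st-s^3$ over the square $[0,1]^2$, described by four affine constraints. For $c>0$, the set $\{f\le-c\}$ is the part of the square lying on or above the graph of $\max(c/s-s^2,0)$, $s>0$. This function is convex, because $c/s-s^2$ is decreasing and has second derivative $2c/s^3-2\ge0$ wherever it is non-negative. So $f$ is quasiconvex on the square.

For $s>0$ both partial derivatives of $f$ are negative, so the only KT point with $s>0$ is the global minimizer $(1,1)$. By Lemma 3.1(a), no point $(0,t)$ is a KT point of order $2$: use the direction $(1,0)$ if $t>0$, and $(1,1)$ if $t=0$. Thus every KT point of order $2$ is a global minimizer. But $f(s,0)=-s^3$, so the problem is not KT pseudoconvex of order $2$.

For large $k$ we use polynomials whose Newton polygons have many edges.

**Lemma 3.4** *Let $a_0>a_1>\dots>a_J$ be positive integers and put $w_j:=a_{j-1}-a_j$. Suppose that $w_1>\dots>w_J$, that $4w_1\le a_1$, and that*

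$$\theta(1-\theta)(a_j+jw_j)^2<(a_j+w_j\theta)(j-\theta)(a_j+w_j\theta+j-\theta) \tag{3.9}$$

*for $2\le j\le J$ and $0\le\theta\le1$. Then*

$$u(s,t):=s^{a_J}\prod_{j=1}^J(t+s^{w_j})$$

*is quasiconcave on $[0,\rho]\times[0,\infty)$ for some $\rho>0$.*

*Proof* For $s,t>0$ put $p_j:=t/(t+s^{w_j})$. For $P=u$ we have $\beta=\sum p_j$ and $\alpha=a_J+\sum w_j(1-p_j)$. We claim that (3.7) is non-positive for all small $s$ and all $t>0$, that is,

$$H:=\sum_jp_j(1-p_j)(\alpha+w_j\beta)^2\le\alpha\beta(\alpha+\beta). \tag{3.10}$$

Suppose that (3.10) fails along a sequence with $s\to0$. We may assume that all $p_j$ converge. We have $p_j/(1-p_j)=ts^{-w_j}$, and the ratio of each of these numbers to the next one tends to infinity. So the limit of $(p_1,\dots,p_J)$ has the form $(1,\dots,1,1-\theta,0,\dots,0)$, with $1-\theta\in[0,1]$ in some position $j$. Consequently,

$$\alpha\to a_j+w_j\theta,\qquad\beta\to j-\theta,\qquad H\to\theta(1-\theta)(a_j+jw_j)^2.$$

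If $j\ge2$, this contradicts (3.9). If $j=1$, then $p_1/\beta\to1$. Eventually $p_1^2\ge2\beta^2/3$ and $\alpha\ge3w_1$, so

$$H\le(\alpha+w_1\beta)^2(\beta-p_1^2)\le\alpha^2\beta\,(1+\beta/3)^2(1-2\beta/3)\le\alpha^2\beta.$$

This is again a contradiction. Hence (3.10) holds for $0<s\le\rho$, with some $\rho>0$.

Fix $c>0$. For $s\in(0,\rho]$ with $u(s,0)=s^{a_0}<c$, the equation $u(s,T(s))=c$ defines a smooth positive decreasing function $T$. By (3.10) and $u_t>0$, it is convex. It remains convex when extended by zero to those $s\le\rho$ for which $s^{a_0}\ge c$. The set $\{u\ge c\}$ in the half-strip is its epigraph, and is therefore convex. $\square$

**Theorem 3.2** *We have $N(2)=3$ and $N(k)\ge ce^{4\sqrt k}$ with an absolute constant $c>0$. These lower bounds are forced already by polynomial objective functions on rectangles in $\mathbf R^2$.*

*Proof* Example 3.1 and Theorem 3.1 give $N(2)=3$. For the second claim it suffices to consider large $k$.

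For $j\ge100$ put $\delta_j:=2j^{-1/2}+j^{-1}-2j^{-3/2}$, and for $j<100$ put $\delta_j:=\delta_{100}=0.208$. This sequence is non-increasing, and

$$(1+j\delta_j)^2<4(j-1)(1+\delta_j)\qquad(j\ge2). \tag{3.11}$$

Indeed, for $j\ge100$ the right side exceeds the left by $4(1-2j^{-1/2}-2j^{-1}+2j^{-3/2})>0$. For $2\le j\le100$ the left side is convex in $j$, the right side is affine, and the inequality holds at both ends.

Put $J:=k-3$, $J_1:=k-\lceil2\sqrt k\rceil$ and $a_J:=3$. For $j=J,\dots,1$ define $a_{j-1}:=a_j+w_j$, where

$$w_j:=k-j\quad\text{if } j>J_1,\qquad w_j:=\lfloor\delta_ja_j\rfloor\quad\text{if } j\le J_1.$$

We check the hypotheses of Lemma 3.4.

For $j>J_1$ we have $3\le w_j<2\sqrt k$ and $a_j=w_j(w_j-1)/2\ge w_j^2/3$. The left side of (3.9) is at most $(1+o(1))j^2w_j^2/4$, uniformly as $k\to\infty$. The right side is at least $a_j(j-1)j\ge j(j-1)w_j^2/3$. So (3.9) holds for large $k$.

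Let $2\le j\le J_1$. The ratio $(1+j\delta)^2/(1+\delta)$ increases with $\delta\ge0$. Hence (3.11) gives $(a_j+jw_j)^2<4(j-1)a_j(a_j+w_j)$. Moreover,

$$4\theta(1-\theta)\,a_j(a_j+w_j)\le\big((1-\theta)a_j+\theta(a_j+w_j)\big)^2=(a_j+w_j\theta)^2.$$

Thus the left side of (3.9) is at most $(j-1)(a_j+w_j\theta)^2$, which is less than the right side. Also $w_1\le\delta_1a_1\le a_1/4$.

We have $a_{J_1}\sim2k$ and $w_{J_1}\sim4\sqrt k$, so $w_{J_1}\ge2\sqrt k>w_{J_1+1}$ for large $k$. If $2\le j\le J_1$ and $w_j\ge2\sqrt k$, then $\delta_jw_j\ge1$, because $\delta_j\ge2/\sqrt k$. This gives $\delta_{j-1}a_{j-1}\ge\delta_ja_j+1$, and hence $w_{j-1}>w_j$. By induction, $w_1>\dots>w_J$. So Lemma 3.4 applies.

Next we estimate $a_0$. The monotonicity just proved gives $a_j\ge(k-j)(k-j-1)/2\ge3$, so $\sum1/a_j$ is bounded independently of $k$. For $j\le J_1$ we have

$$a_{j-1}\ge a_j(1+\delta_j)(1-1/a_j),\qquad\log(1+\delta_j)=\frac2{\sqrt j}-\frac1j+O(j^{-3/2}).$$

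Therefore

$$\log a_0\ge\log a_{J_1}+4\sqrt{J_1}-\log J_1-O(1)\ge4\sqrt k-O(1).$$

Take $u$ and $\rho$ from Lemma 3.4. Minimize $f:=-u$ over $[0,\rho]\times[0,1]$, described by four affine constraints. For $s>0$ both partial derivatives of $f$ are negative, so the only KT point with $s>0$ is the global minimizer $(\rho,1)$.

At a point $(0,t)$ with $t>0$ we have $f(s,t)\sim-t^Js^3$ as $s\to+0$. At the origin we have $f(s,s)\sim-s^{J+3}=-s^k$. By Lemma 3.1(a), none of these points is a KT point of order $k$. Thus every KT point of order $k$ is a global minimizer. But $f(s,0)=-s^{a_0}$, and therefore $N(k)\ge a_0\ge ce^{4\sqrt k}$. $\square$
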